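\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\qed}{\mbox{$\Box$}}
\newcommand{\Bs}{B_S}
\newcommand{\Bsone}{B_{S1}}
\newcommand{\Bstwo}{B_{S2}}
\newcommand{\eBs}{B^e_S}
\newcommand{\eBsc}{B^e_{S_C}}
\newcommand{\m}{\vec{m}}
\newcommand{\x}{\vec{x}}
\newcommand{\vv}{\vec{v}}
\newcommand{\vb}{\vec{b}}
\newcommand{\vmu}{\vec{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}

\title{Scoring Gaussian Networks by Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Geiger and Heckerman that
the BGe metric for Gaussian belief networks has a closed product form and is
score equivalent. We regard each column of the database as a single random
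variable. The metric is then the density of a belief network over the
columns, and score equivalence follows from one application of the
inequality of arithmetic and geometric means. The proof uses no arc
reversals, no graphical characterization of equivalent structures, and no
posterior distributions.
\end{abstract}

\section{Introduction}

Geiger and Heckerman (1994) (herein GH) introduced the BGe metric, a Bayesian
score for belief networks over jointly normal variables. Their main result
has two parts. The first is a {\em product formula}: the marginal likelihood
of any structure is a product of ratios of marginal likelihoods for a
complete structure, each available in closed form. The second is {\em score
equivalence}: the formula takes the same value on structures that represent
the same independence assertions.

The shortest derivation of the product formula from its assumptions that we
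know is that of Geiger and Heckerman (2002), with the closed form as
corrected by Kuipers et al.\ (2014). It processes the database case by case,
carrying parameter independence and modularity over to each posterior, and
it uses a partition theorem for the normal-Wishart distribution. Their
construction remains the basis of recent extensions (Grzegorczyk, 2026).

We know two earlier routes to score equivalence, both combinatorial. The one
taken by Geiger and Heckerman checks that the metric is unchanged when a
covered arc is reversed. The check is easy, but one must also prove that such
reversals connect any two equivalent structures (Chickering, 1995), and that
proof rests on the characterization of equivalence by skeletons and
v-structures (Verma and Pearl, 1990). The other route writes the logarithm of
the metric in terms of an integer vector called an imset (Studen\'y, 2005).
One takes a M\"obius transform of this vector, describes its entries
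graphically, and shows that the description is the same for equivalent
structures (Studen\'y et al., 2010; see also Hu and Evans, 2022).

In this paper, we prove both parts from the definitions. The main observation
is that the metric is a probability density for the columns of the database,
and that this density factors according to the structure being scored. It
therefore factors according to every equivalent structure. From there, score
equivalence takes a few lines, and we never have to ask how two equivalent
graphs are related. The product formula also becomes simpler, because one
linear change of each column removes the unknown means for all structures at
once.

Several ingredients are borrowed. Dawid and Lauritzen (1993) observed, for
decomposable undirected models, that the marginal distribution of the data
inherits the Markov property. Integrating over the whole database one node at
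a time goes back at least to Cooper and Herskovits (1992); for Gaussian
models, see Consonni et al.\ (2017). Our change of variables is a standard
matrix-normal manipulation (e.g., Dawid, 1981), and the Wishart computation
in the Appendix is classical. Proposition~\ref{prop:amgm} is a form of the
known fact that the product of the conditionals of a distribution is its
unique Kullback--Leibler projection onto a structure (Chow and Liu, 1968, for
trees; Koller and Friedman, 2009, Chapter~8). The same reasoning makes score
equivalence immediate for the maximum-likelihood metric, as Chickering (1995)
notes. What we have not seen before is its application to the Bayesian metric
by way of the columns, or the proof by arithmetic and geometric means, which
needs no divergence to be finite.

\section{Gaussian Belief Networks} \label{sec:gn}

A {\em structure} $\Bs$ is a directed acyclic graph on the nodes
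$1,\ldots,n$, in which $\Pi_i$ denotes the set of parents of $i$. We write
$i\Pi_i$ for $\{i\}\cup\Pi_i$. Let each node carry a variable $y_i$, which
may be a vector. A joint probability density function (pdf) $p$ {\em factors
according to} $\Bs$ if
\begin{equation} \label{eq:factor}
p(y)=\prod_{i=1}^n p(y_i|y_{\Pi_i}).
\end{equation}
Any product $\prod_i k_i(y_i|y_{\Pi_i})$ of conditional pdfs is a pdf that
factors according to $\Bs$. To see this, list the nodes with parents before
children, and integrate out the variables from last to first. We find that
$k_i$ is the conditional pdf of $y_i$ given its predecessors, and hence also
given its parents.

The assertions of conditional independence {\em represented} by $\Bs$ are
those implied by Equation~\ref{eq:factor}.\footnote{An assertion names three
sets of nodes and does not refer to the ranges of the variables. One obtains
the same assertions from scalar variables as from vectors. Indeed, Lebesgue
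measures on $\mathbb{R}$ and $\mathbb{R}^L$ are isomorphic modulo null sets,
and recoding each variable by such an isomorphism preserves both
factorization and conditional independence.} They include the independence of
each variable from its predecessors given its parents, which gives back
Equation~\ref{eq:factor} by the chain rule. Following GH, we call two
structures {\em isomorphic} if they represent the same assertions. Thus,
{\em a pdf that factors according to a structure also factors according to
every isomorphic structure.} We use nothing else about isomorphism.

Let $\Nor(\m,W)$ denote the normal distribution with mean $\m$ and precision
matrix $W$, and let $\Nor(\,\cdot\,;\m,W)$ denote its pdf. A {\em Gaussian
belief network} with structure $\Bs$ gives real variables
$\x=(x_1,\ldots,x_n)'$ the pdf
\begin{equation} \label{eq:gbn}
\prod_{i=1}^n
 \Nor\bigl(x_i;\ m_i+\vb_i'(\x_{\Pi_i}-\m_{\Pi_i}),\ 1/v_i\bigr)
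 =\Nor(\x;\m,W).
\end{equation}
Its parameters are the means $\m$, the conditional variances
$\vv=(v_1,\ldots,v_n)$, and the regression coefficients
$B=(\vb_1,\ldots,\vb_n)$. The matrix $W$ is a function of $(\vv,B)$. A
structure is {\em complete} if all pairs of nodes are adjacent. For a
complete structure, $(\vv,B)\mapsto W$ is a bijection onto the
positive-definite matrices.

\section{The Metric for Gaussian Belief Networks} \label{sec:metric}

A {\em database} $D$ is an $L\times n$ matrix whose rows are the cases
$\x_1',\ldots,\x_L'$. For a set $Y$ of nodes, $D^Y$ consists of the columns
indexed by $Y$. Let $\eBs$ be the event that the cases come from a Gaussian
belief network with structure $\Bs$. The score of $\Bs$ is
$p(\eBs)\,\rho(D|\eBs)$, where $\rho$ denotes a pdf. The user supplies the
first factor, and our concern is the second. We make the five assumptions of
GH, beginning with these three.

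\begin{assumption} \label{ass:sample}
Given $\eBs$ and $(\m,\vv,B)$, the cases are independent, each with the pdf
in Equation~\ref{eq:gbn}.
\end{assumption}

\begin{assumption} \label{ass:complete}
No entry of $D$ is missing.
\end{assumption}

\begin{assumption} \label{ass:prior}
All complete structures correspond to one event $\eBsc$, given which $W$ has
the Wishart distribution $w(\alpha,T_0)$, with $\alpha>n-1$ and $T_0$
positive definite. For every structure, the distribution of $\m$ given
$(\vv,B)$ is $\Nor(\vmu_0,\nu W)$, with $\nu>0$.\footnote{GH state the prior
for complete structures, and carry the conditional distribution of $\m$ over
to the other structures in their Section~3.2. They also remove certain null
sets of parameters from $\eBs$, which affects none of our integrals.}
\end{assumption}

In dimension $k$, the distribution $w(\alpha,T)$ has the pdf
\begin{equation} \label{eq:wishart}
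c(k,\alpha)\,|T|^{\alpha/2}\,|W|^{(\alpha-k-1)/2}\,e^{-\tr(TW)/2}
\end{equation}
on positive-definite matrices, where
\[
c(k,\alpha)^{-1}=2^{\alpha k/2}\,\pi^{k(k-1)/4}
 \prod_{j=1}^k\Gamma\Bigl(\frac{\alpha+1-j}{2}\Bigr).
\]

We first remove the means. Let $\one$ be the vector of $L$ ones, and put
\[
\Omega=I+\one\one'/\nu,\qquad
U=\Omega^{-1/2}(D-\one\vmu_0'),\qquad
T_L=T_0+U'U.
\]
The $i$th column $u_i$ of $U$ is an invertible affine function of the $i$th
column of $D$ alone, with Jacobian
$\kappa=|\Omega|^{-1/2}=(\nu/(\nu+L))^{1/2}$. Because
$\Omega^{-1}=(I-\one\one'/L)+\frac{\nu}{L(\nu+L)}\one\one'$, the matrix $T_L$
is the one used by GH:
\[
T_L=T_0+\sum_{l=1}^L(\x_l-\overline{X})(\x_l-\overline{X})'
 +\frac{\nu L}{\nu+L}(\overline{X}-\vmu_0)(\overline{X}-\vmu_0)',
\]
where $\overline{X}$ is the sample mean.

\begin{proposition} \label{prop:means}
Given $\eBs$ and $(\vv,B)$, the rows of $U$ are independent, each with
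distribution $\Nor(0,W)$.
\end{proposition}

\noindent {\bf Proof:} The vectors $\x_1-\m,\ldots,\x_L-\m$ and $\m-\vmu_0$
are independent and normal with mean zero. The first $L$ have covariance
$W^{-1}$, and the last has covariance $W^{-1}/\nu$. Hence the rows of
$D-\one\vmu_0'$ are jointly normal with mean zero, and rows $j$ and $l$ have
cross-covariance $\Omega_{jl}W^{-1}$. Multiplication by $\Omega^{-1/2}$
replaces $\Omega$ with $I$. \qed

\subsection{Complete Structures} \label{sec:complete}

For a nonempty set $Y$ of $k$ nodes, let $T^Y$ be the principal submatrix of
a square matrix $T$ indexed by $Y$, and let $\alpha_Y=\alpha-n+k$. The
variables $\x_Y$ have precision matrix $W_Y=((W^{-1})^Y)^{-1}$. We need one
classical property of the Wishart distribution, which we prove in the
Appendix.

\begin{theorem} \label{thm:wishart}
If $W$ has distribution $w(\alpha,T_0)$, then $W_Y$ has distribution
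$w(\alpha_Y,T_0^Y)$. Moreover, in any complete structure, the pairs
$(v_i,\vb_i)$ are independent.
\end{theorem}

By Proposition~\ref{prop:means}, the rows of $U^Y$ given $W$ are independent
with distribution $\Nor(0,W_Y)$. Therefore,
\[
\rho(D^Y|W,\eBsc)=\kappa^k(2\pi)^{-kL/2}\,|W_Y|^{L/2}\,
 e^{-\tr((U^Y)'U^YW_Y)/2}.
\]
When we multiply by the pdf of $W_Y$, the factors involving $W_Y$ become
$|W_Y|^{(\alpha_Y+L-k-1)/2}e^{-\tr(T_L^YW_Y)/2}$. Reading their integral from
Equation~\ref{eq:wishart}, we obtain
\begin{equation} \label{eq:closed}
\rho(D^Y|\eBsc)=(2\pi)^{-kL/2}\Bigl(\frac{\nu}{\nu+L}\Bigr)^{k/2}
 \frac{c(k,\alpha_Y)}{c(k,\alpha_Y+L)}\,
 \frac{|T_0^Y|^{\alpha_Y/2}}{|T_L^Y|^{(\alpha_Y+L)/2}}.
\end{equation}
For $k=n$, this is the formula of GH, and for $k<n$, it is the corrected
formula of Kuipers et al.\ (2014). It is positive and continuous in $D$. For
empty $Y$, we set $\rho(D^Y|\eBsc)=1$.

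\subsection{General Structures} \label{sec:general}

The remaining two assumptions tie the priors of all structures to that of the
complete ones.

\begin{assumption}[Parameter Independence] \label{ass:indep}
Given any $\eBs$, the pairs $(v_i,\vb_i)$, $i=1,\ldots,n$, are independent.
\end{assumption}

\begin{assumption}[Parameter Modularity] \label{ass:mod}
The pdf $\rho(v_i,\vb_i|\eBs)$ depends on $\Bs$ only through $\Pi_i$.
\end{assumption}

\noindent The second claim of Theorem~\ref{thm:wishart} shows that the five
assumptions can be met: give $(v_i,\vb_i)$ the distribution that
$w(\alpha,T_0)$ induces on the regression of $x_i$ on $\x_{\Pi_i}$.

\begin{theorem}[Product Formula] \label{thm:product}
Under Assumptions~\ref{ass:sample} through~\ref{ass:mod}, every structure
$\Bs$ satisfies
\begin{equation} \label{eq:bge}
\rho(D|\eBs)=\prod_{i=1}^n
 \frac{\rho(D^{i\Pi_i}|\eBsc)}{\rho(D^{\Pi_i}|\eBsc)},
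\end{equation}
where the terms on the right are given by Equation~\ref{eq:closed}.
\end{theorem}

\noindent {\bf Proof:} By Proposition~\ref{prop:means} and
Equation~\ref{eq:gbn}, the pdf of $U$ given $(\vv,B)$ is
$\prod_i\Nor(u_i;U^{\Pi_i}\vb_i,I/v_i)$. By Assumption~\ref{ass:indep}, we
may average each factor separately:
\begin{equation} \label{eq:columns}
\rho(U|\eBs)=\prod_{i=1}^n k_i(u_i|U^{\Pi_i}),
\end{equation}
where $k_i$ is the conditional pdf
\[
k_i(u_i|U^{\Pi_i})=\int\Nor(u_i;U^{\Pi_i}\vb_i,I/v_i)\,
 \rho(v_i,\vb_i|\eBs)\,dv_i\,d\vb_i.
\]
Fix $i$, and apply Equation~\ref{eq:columns} to a complete structure whose
ordering begins with $\Pi_i$ and then $i$. By Assumption~\ref{ass:mod}, node
$i$ has the same factor $k_i$ there. Integrating out the columns from last to
first gives
\[
\rho(U^{i\Pi_i}|\eBsc)=\rho(U^{\Pi_i}|\eBsc)\,k_i(u_i|U^{\Pi_i}).
\]
Substituting for each $k_i$ in Equation~\ref{eq:columns}, we get
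Equation~\ref{eq:bge} with $U$ in place of $D$. Changing back to $D$
multiplies both sides by $\kappa^n$. \qed

\subsection{Score Equivalence} \label{sec:se}

The following proposition depends only on the definitions of factorization
and isomorphism.

\begin{proposition} \label{prop:amgm}
Let $\Bsone$ and $\Bstwo$ be isomorphic structures with parent sets $\Pi_i$
and $\Pi_i^*$, and let $q(y_1,\ldots,y_n)$ be any positive pdf. Then
\[
p_1(y)=\prod_{i=1}^n q(y_i|y_{\Pi_i})
\qquad\mbox{and}\qquad
p_2(y)=\prod_{i=1}^n q(y_i|y_{\Pi_i^*})
\]
are equal almost everywhere.
\end{proposition}

\noindent {\bf Proof:} Each of $p_1$ and $p_2$ is a positive pdf that factors
according to one of the structures, and hence according to both.
Consequently, the ratios
\[
r_i=\frac{p_1(y_i|y_{\Pi_i^*})}{q(y_i|y_{\Pi_i^*})},\qquad
s_i=\frac{p_2(y_i|y_{\Pi_i})}{q(y_i|y_{\Pi_i})}
\]
satisfy $\prod_i r_i=p_1/p_2$ and $\prod_i s_i=p_2/p_1$. The geometric mean
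of these $2n$ ratios is thus $1$, so their arithmetic mean $A$ is at least
$1$. On the other hand,
\[
{\rm E}_q(r_i)=\int q(y_{\Pi_i^*})\,p_1(y_i|y_{\Pi_i^*})\,
 dy_i\,dy_{\Pi_i^*}=1,
\]
and likewise ${\rm E}_q(s_i)=1$. Hence ${\rm E}_q(A)=1$, and so $A=1$ almost
everywhere. The two means agree only when all the ratios are equal.
Therefore, almost everywhere, every $r_i$ is $1$ and $p_1=p_2$. \qed

\begin{theorem}[Score Equivalence] \label{thm:se}
For every database $D$, Equation~\ref{eq:bge} assigns the same value to
isomorphic structures.
\end{theorem}

\noindent {\bf Proof:} Let $y_i$ be the $i$th column of $D$, and let
$q=\rho(D|\eBsc)$. The two values are then $p_1(D)$ and $p_2(D)$ of
Proposition~\ref{prop:amgm}. By Equation~\ref{eq:closed}, both are continuous
in $D$, so they agree everywhere. \qed

\bigskip

This completes the proof of the result of GH. We note that their argument by
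arc reversals remains valid when the terms $\rho(D^Y|\eBsc)$ are replaced by
arbitrary positive numbers, which need not be the marginals of one pdf. That
statement also follows from Proposition~\ref{prop:amgm}, as we show in the
Appendix (Theorem~\ref{thm:any}).

\section{Summary and Future Work}

We have derived the BGe metric and its score equivalence by treating the
columns of the database as the variables of a belief network. Parameter
independence makes their pdf factor according to the structure, and parameter
modularity identifies the factors as conditionals of one fixed pdf. The
inequality of arithmetic and geometric means then shows that the product
depends only on which pdfs the structure can represent.

The proof of Proposition~\ref{prop:amgm} is unchanged when integrals are
replaced by sums, so it applies as well to the discrete version of
Equation~\ref{eq:bge} (Geiger and Heckerman, 2002). It does not provide a
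test for isomorphism or a way to move within an equivalence class, and for
those tasks the graphical results are still needed. It would be of interest
to know whether a similar argument can replace the graphical theory of
equivalence for scores on richer classes of graphs.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}

\item Chickering, D.~M. (1995). A transformational characterization of
equivalent Bayesian network structures. In {\em Proceedings of the Eleventh
Conference on Uncertainty in Artificial Intelligence}. arXiv:1302.4938.

\item Chow, C.~K. and Liu, C.~N. (1968). Approximating discrete probability
distributions with dependence trees. {\em IEEE Transactions on Information
Theory}, 14:462--467.

\item Consonni, G., La~Rocca, L., and Peluso, S. (2017). Objective Bayes
covariate-adjusted sparse graphical model selection. {\em Scandinavian
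Journal of Statistics}, 44. arXiv:1510.02245.

\item Cooper, G.~F. and Herskovits, E. (1992). A Bayesian method for the
induction of probabilistic networks from data. {\em Machine Learning},
9:309--347.

\item Dawid, A.~P. (1981). Some matrix-variate distribution theory:
Notational considerations and a Bayesian application. {\em Biometrika},
68:265--274.

\item Dawid, A.~P. and Lauritzen, S.~L. (1993). Hyper Markov laws in the
statistical analysis of decomposable graphical models. {\em Annals of
Statistics}, 21:1272--1317.

\item Geiger, D. and Heckerman, D. (1994). Learning Gaussian networks. In
{\em Proceedings of the Tenth Conference on Uncertainty in Artificial
Intelligence}. Revised 2021, arXiv:1302.6808.

\item Geiger, D. and Heckerman, D. (2002). Parameter priors for directed
acyclic graphical models and the characterization of several probability
distributions. {\em Annals of Statistics}, 30:1412--1440. Revised 2021,
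arXiv:2105.03248.

\item Grzegorczyk, M. (2026). A robust BGe score for Gaussian Bayesian
network structure learning via scale mixtures. arXiv:2611.37633.

\item Hu, Z. and Evans, R.~J. (2022). Towards standard imsets for maximal
ancestral graphs. arXiv:2208.10436.

\item Koller, D. and Friedman, N. (2009). {\em Probabilistic Graphical
Models: Principles and Techniques}. MIT Press.

\item Kuipers, J., Moffa, G., and Heckerman, D. (2014). Addendum on the
scoring of Gaussian directed acyclic graphical models. {\em Annals of
Statistics}, 42:1689--1691. arXiv:1402.6863.

\item Shachter, R.~D. and Kenley, C.~R. (1989). Gaussian influence diagrams.
{\em Management Science}, 35:527--550.

\item Studen\'y, M. (2005). {\em Probabilistic Conditional Independence
Structures}. Springer.

\item Studen\'y, M., Hemmecke, R., and Lindner, S. (2010). Characteristic
imset: A simple algebraic representative of a Bayesian network structure. In
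{\em Proceedings of the Fifth European Workshop on Probabilistic Graphical
Models}, pages 257--264.

\item Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal
models. In {\em Proceedings of the Sixth Conference on Uncertainty in
Artificial Intelligence}.

\end{list}

\section*{Appendix}

\noindent {\bf Theorem~\ref{thm:wishart}} {\em If $W$ has distribution
$w(\alpha,T_0)$, then $W_Y$ has distribution $w(\alpha_Y,T_0^Y)$. Moreover,
in any complete structure, the pairs $(v_i,\vb_i)$ are independent.}

\bigskip

\noindent {\bf Proof:} Relabeling the nodes preserves the form of
Equation~\ref{eq:wishart}, so we may take $Y=\{1,\ldots,k\}$ for the first
claim and the ordering $1,\ldots,n$ for the second. There is nothing to prove
for $n=1$. Otherwise, let $Z=\{1,\ldots,n-1\}$. Splitting off the last factor
in Equation~\ref{eq:gbn} gives the identity of Shachter and Kenley (1989),
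\[
W=\begin{pmatrix}W_Z&0\\0&0\end{pmatrix}
 +\frac{1}{v_n}\begin{pmatrix}-\vb_n\\1\end{pmatrix}
  \begin{pmatrix}-\vb_n\\1\end{pmatrix}'.
\]
Here $W_Z$, $v_n$, and $\vb_n$ range freely over positive-definite matrices,
positive numbers, and vectors. The last column of $W$ depends only on
$(v_n,\vb_n)$, and for fixed $(v_n,\vb_n)$ the upper left block is a
translate of $W_Z$. Hence the Jacobian does not involve $W_Z$. Also,
$|W|=|W_Z|/v_n$, and $\tr(T_0W)-\tr(T_0^ZW_Z)$ does not involve $W_Z$. The
joint pdf of $(W_Z,v_n,\vb_n)$ is therefore a function of $(v_n,\vb_n)$ times
\[
|W_Z|^{((\alpha-1)-(n-1)-1)/2}\,e^{-\tr(T_0^ZW_Z)/2}.
\]
Thus $W_Z$ has distribution $w(\alpha-1,T_0^Z)$ and is independent of
$(v_n,\vb_n)$. Because $W_Z$ determines the earlier pairs, and determines
$W_Y$ when $k<n$, both claims follow by induction. \qed

\bigskip

The last theorem is not used above. It recovers the full generality of the
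argument by arc reversals.

\begin{theorem} \label{thm:any}
For any positive function $f$ on sets of nodes, the product
$\prod_i f(i\Pi_i)/f(\Pi_i)$ has the same value for isomorphic structures.
\end{theorem}

\noindent {\bf Proof:} Taking logarithms, we must show that isomorphic
structures have the same linear functional
$\Lambda(g)=\sum_i\,[g(i\Pi_i)-g(\Pi_i)]$. Let $g_R(Y)$ be $1$ if
$R\subseteq Y$ and $0$ otherwise. These functions are triangular with respect
to inclusion, so they form a basis; it is the basis underlying the
characteristic imset of Studen\'y et al.\ (2010). We have
$\Lambda(g_\emptyset)=0$. For nonempty $R$, let $\phi$ be the standard normal
pdf, and put
\[
h(y)=1+\frac12\prod_{j\in R}\sin y_j,\qquad
q(y)=h(y)\prod_{j=1}^n\phi(y_j).
\]
Because the sine is odd, $q$ is a positive pdf whose marginal on $Y$ is
$h^{g_R(Y)}\prod_{j\in Y}\phi(y_j)$. Hence
$\prod_i q(y_i|y_{\Pi_i})=h^{\Lambda(g_R)}\prod_j\phi(y_j)$. Since $h\neq1$
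almost everywhere, Proposition~\ref{prop:amgm} shows that $\Lambda(g_R)$ is
the same for isomorphic structures. \qed

\end{document}
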